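# On the eigenvalues of a nonsymmetric restricted domain decomposition method

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Introduction
2. An inclusion in the Hilbert space setting
3. The restricted method for the Laplace equation
4. Decompositions with uniform overlap
5. The case of two subdomains
6. Local problems on perforated subdomains
7. Prescribing the operator and its eigenvalues

**Abstract.** We ask which operators occur as Galvis's restricted additive operator for the Dirichlet Laplacian on a bounded Lipschitz domain in $\mathbb R^d$. We work at the continuous level, with an overlap of uniform width and no shape regularity of the subdomains. For $d\ge2$ these operators are norm dense among the compact perturbations of the identity, and every finite subset of $\mathbb C\setminus\{1\}$ occurs among their eigenvalues. The field of values always lies in the ellipse $|z|+|1-z|\le\sqrt\nu$, where $\nu$ is the multiplicity of the overlap. The eigenvalues attain the order $\sqrt\nu$ if $d\ge3$, and attain it up to a logarithm if $d=2$. These constructions have connected subdomains if $d\ge3$. For every $d\ge2$, two connected subdomains are enough to make the operator singular.

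**Keywords:** Restricted Additive Schwarz, Field of Values, Inverse Eigenvalue Problems, Perforated Domains.

## 1 Introduction

Cai and Sarkis [2] proposed the restricted additive Schwarz (RAS) preconditioner in 1999. It solves the same overlapping local problems as the classical additive Schwarz (AS) method, but keeps each local solution only on the corresponding non-overlapping subdomain. The resulting operator is nonsymmetric, so the variational theory of AS [13] does not apply to it.

Several other approaches have been taken. Frommer and Szyld [6] proved convergence for M-matrices in weighted maximum norms. Efstathiou and Gander [5] identified RAS with a discretization of the parallel Schwarz iteration. A symmetric variant with harmonic overlap is analyzed in [1], and bounds in one dimension are given in [11]. The lack of a natural local positive splitting of the symmetric part of RAS is discussed in the recent work [9].

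Galvis [7] approached restricted methods through angles between subspaces and introduced a different operator, $T=FE^{T,b}$. For a partition $\{D_\ell\}$ of $D$ with overlapping subdomains $\{\mathcal O_\ell\}$, it is defined on $H^1_0(D)$ by
$$
\int_D\nabla Tu\cdot\nabla v=\sum_\ell\int_{D_\ell}\nabla P_\ell u\cdot\nabla v\qquad\text{for all }v\in H^1_0(D),\tag{1}
$$
where $P_\ell$ is the energy projection onto $H^1_0(\mathcal O_\ell)$. Thus $T$ glues the gradients of the local solutions, while RAS glues their values. In [7] a condition number bound and a non-negativity property are stated for $T$, and it is pointed out that an analysis of GMRES would need information on the eigenvalues.

In this paper we ask the inverse question: *which operators, and which eigenvalues, are obtained as the decomposition varies?* We keep the Laplacian and the bounded Lipschitz domain $D\subset\mathbb R^d$ fixed. As in [7], all the $D_\ell$ are enlarged by the same width $\delta$. We are free to choose $\delta$ and the shapes of the $D_\ell$. The answers are as follows.

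- For $d\ge2$, the norm closure of the set of operators $T$ consists of all compact perturbations of the identity (Corollary 13). Any finite subset of $\mathbb C\setminus\{1\}$ can be placed exactly in the spectrum, and any finite GMRES convergence curve can be approximated (Corollaries 14 and 15).
- The field of values lies in the ellipse $|z|+|1-z|\le\sqrt\nu$, where $\nu$ is the multiplicity of the overlap (Corollary 3). For $d\ge3$ and $|1-z|\ge1$, the least number of subdomains that produces the eigenvalue $z$ is of order $|1-z|^2$. For $d=2$ our bounds differ by a logarithm (Corollary 14).
- For $d\ge2$, the operator $T$ can be singular with two connected subdomains (Theorem 7). For $d=1$ its spectrum always lies in the disc $|1-z|<1$ (Theorem 5).

In the first two items the subdomains we construct are connected if $d\ge3$ and may be disconnected if $d=2$. The third item shows that the condition number bound of [7] does not hold for general decompositions. Example 2 identifies the step that fails. Our subdomains are far from shape regular, and our results do not concern the operator of Cai and Sarkis.

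The ellipse is the one known from the field of values of an oblique projection [12]. We use the radial test functions of Cioranescu and Murat [4] for perforated domains, and simple laminates from the theory of composites [10]. The question is in the spirit of the closure theorem of [3] for elastic materials, and of the theorem of Greenbaum, Pták and Strakoš [8] on GMRES. In those works the material or the matrix is free, whereas here only the subdomains vary.

Section 2 contains the abstract inclusion, and Section 3 applies it to (1). Section 4 shows how to make an overlap uniform at small cost, and Section 5 treats two subdomains. Section 6 prepares the general construction, which is carried out in Section 7.

## 2 An inclusion in the Hilbert space setting

We use the notation of [7]. Let $H$ and $\widehat G$ be real Hilbert spaces with inner products $a$ and $b$. Let $G\subset\widehat G$ be a closed subspace with orthogonal projection $\Pi_{G,b}$, and let $R:H\to\widehat G$ be bounded. Given a bounded, symmetric, non-negative form $c$ on $\widehat G$, define
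$$
a(R^{T,b}\phi,v)=b(\phi,Rv),\qquad a(R^{T,c}\phi,v)=c(\phi,Rv).
$$
The extension operators are $E=R^{T,b}|_G$ and $F=R^{T,c}|_G$, and
$$
T=FE^{T,b}=R^{T,c}\,\Pi_{G,b}\,R .
$$
The spectrum and the field of values $\{a(Tu,u):\|u\|_a=1\}$ refer to the complexification of $H$.

**Theorem 1.** *Assume that $c(Ru,Rv)=a(u,v)$ for all $u,v\in H$, and that*
$$
c(\phi,\phi)\le r_0^2\,b(\phi,\phi)\ \text{ on }\widehat G,\qquad b(\phi,\phi)\le r_1^2\,c(\phi,\phi)\ \text{ on the range of }R.\tag{2}
$$
*Then the field of values and the spectrum of $T$ lie in $\{z:|z|+|1-z|\le r_0r_1\}$.*

**Proof.** Let $\|u\|_a=1$, $z=a(Tu,u)$ and $x=Ru$. Define $y$ by $b(\cdot,y)=c(\cdot,x)$. Since $c(x,x)=1$, (2) gives $\|x\|_b\le r_1$ and $\|y\|_b\le r_0$. With $\Pi=\Pi_{G,b}$ we have
$$
z=b(\Pi x,\Pi y),\qquad 1-z=b\big((I-\Pi)x,(I-\Pi)y\big).
$$
The Cauchy–Schwarz inequality, first in $\widehat G$ and then in $\mathbb R^2$, gives $|z|+|1-z|\le\|x\|_b\|y\|_b$. The spectrum lies in the closure of the field of values. ∎

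The ellipse contains the origin, and the hypotheses do not prevent $T$ from being singular.

**Example 2.** Take $H=\mathbb R$, the Euclidean space $\widehat G=\mathbb R^3$, and $G=\mathbb R^2\times\{0\}$. For $s>0$ put
$$
x=(s,0,1),\qquad y=(0,s,1),\qquad Ru=ux,\qquad c(\phi,\phi)=(\phi\cdot y)^2+|\phi\times x|^2 .
$$
Then $c$ is an inner product, and Theorem 1 applies with $r_0r_1\to1$ as $s\to0$. The operators $E\phi=s\phi_1$ and $F\phi=s\phi_2$ are onto, but $T=0$.

The null spaces $x^\perp$ and $y^\perp$ of $R^{T,b}$ and $R^{T,c}$ are almost parallel, while their intersections with $G$ are orthogonal. The proof of [7, Theorem 20] assumes that intersecting with $G$ cannot increase the maximal angle, and this is the step that fails.

## 3 The restricted method for the Laplace equation

From now on $D\subset\mathbb R^d$ is a bounded connected Lipschitz domain, $H=H^1_0(D)$ and $a(u,v)=\int_D\nabla u\cdot\nabla v$. We write $X^\delta=\{x:\operatorname{dist}(x,X)<\delta\}$, and $1_X$ for the indicator function of $X$. Boxes have sides parallel to the axes. Norms without a subscript are operator norms.

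A *decomposition* consists of $N_S$ disjoint open sets $D_\ell$ covering $D$ up to a null set, together with open sets $\mathcal O_\ell$ such that
$$
D_\ell\subset\mathcal O_\ell\subset D,\qquad \operatorname{dist}(D_\ell,D\setminus\mathcal O_\ell)>0 .
$$
It has *uniform overlap* $\delta$ if $\mathcal O_\ell=D\cap D_\ell^\delta$ for all $\ell$. Its *multiplicity* $\nu\le N_S$ is the largest number of sets $\mathcal O_\ell$ with a common point.

To recover (1) from Section 2, we identify local functions with their gradients. Take $\widehat G=\prod_\ell L^2(\mathcal O_\ell)^d$ with its usual inner product $b$, and put
$$
G=\prod_\ell\nabla H^1_0(\mathcal O_\ell),\qquad Ru=\{\nabla u|_{\mathcal O_\ell}\},\qquad c(\{f_\ell\},\{g_\ell\})=\sum_\ell\int_{D_\ell}f_\ell\cdot g_\ell .
$$
Theorem 1 applies with $r_0=1$ and $r_1=\sqrt\nu$.

**Corollary 3.** *For every decomposition, the field of values and the spectrum of $T$ lie in $\{z:|z|+|1-z|\le\sqrt\nu\}$.*

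For an open set $\mathcal O\subset D$, let $P_{\mathcal O}$ be the $a$-orthogonal projection onto $H^1_0(\mathcal O)$, and put $\mathcal H_{\mathcal O}=I-P_{\mathcal O}$. The function $\mathcal H_{\mathcal O}u$ is harmonic in $\mathcal O$. Define $J:L^2(D)^d\to H$ by $a(Jg,v)=\int_Dg\cdot\nabla v$. Then $\|J\|=1$, $J\nabla=I$, and (1) becomes
$$
I-T=\sum_\ell J\,1_{D_\ell}\nabla\mathcal H_{\mathcal O_\ell}.\tag{3}
$$

**Lemma 4 (Compactness).** *Let $\mathcal O\subset D$ be open, and let $X\subset D$ be measurable with $\operatorname{dist}(X,D\setminus\mathcal O)>0$.*

1. *The operator $1_X\nabla\mathcal H_{\mathcal O}:H\to L^2(D)^d$ is compact. In particular, $I-T$ is compact for every decomposition.*
2. *For $W\subset X$ we have $\|1_W\nabla\mathcal H_{\mathcal O}\|\to0$ as $|W|\to0$.*
3. *Let $U_1\subset U_2\subset\cdots$ be open sets with union $\mathcal O$ and $\operatorname{dist}(X,D\setminus U_1)>0$. Then $\|1_X\nabla(\mathcal H_{\mathcal O'}-\mathcal H_{\mathcal O})\|\to0$ as $j\to\infty$, uniformly over open sets $\mathcal O'$ with $U_j\subset\mathcal O'\subset\mathcal O$.*

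**Proof.** Let $\chi$ be Lipschitz, equal to $1$ on $X$ and to $0$ near the closure of $D\setminus\mathcal O$. Testing the equation of $v=\mathcal H_{\mathcal O}u$ with $\chi^2v$ gives $\|\chi\nabla v\|_{L^2}\le2\|v\nabla\chi\|_{L^2}$. Rellich's theorem gives part 1. Part 2 holds because compact subsets of $L^2$ are uniformly square integrable.

For part 3, the inclusions between the local spaces give
$$
\mathcal H_{\mathcal O'}-\mathcal H_{\mathcal O}=\mathcal H_{U_1}(P_{\mathcal O}-P_{U_j})(P_{\mathcal O}-P_{\mathcal O'}).
$$
The self-adjoint operators $P_{\mathcal O}-P_{U_j}$ tend strongly to zero, and $1_X\nabla\mathcal H_{U_1}$ is compact. Their product therefore tends to zero in norm. ∎

In one dimension there is a restriction on the spectrum that does not involve $\nu$.

**Theorem 5.** *If $D=(0,1)$, the spectrum of $T$ lies in $\{z:|1-z|<1\}$ for every decomposition.*

**Proof.** For $x\in D_\ell$, let $\mathcal Mg(x)$ be the mean of $g$ over the component of $\mathcal O_\ell$ containing $x$. By (3), $((I-T)u)'$ and $\mathcal Mu'$ differ by a constant.

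The operator $\mathcal M$ maps $L^2$ into $L^\infty$ and fixes constants. Its kernel is non-negative, and is at least $1$ on a strip $|x-y|<\delta$. Hence some power $\mathcal M^k$ has kernel at least $c_0>0$, and it multiplies the diameter of the essential range of a function by at most $1-c_0$.

Let $u$ be an eigenfunction of the compact operator $I-T$ with eigenvalue $\mu\ne0$. Then $u'$ is bounded and not constant, and $\mathcal M^ku'-\mu^ku'$ is constant. So $|\mu|^k\le1-c_0$. ∎

In the rest of the paper $d\ge2$.

## 4 Decompositions with uniform overlap

It is easier to construct examples if $D_\ell$ and $\mathcal O_\ell$ can be chosen separately. We show here that the overlap can be made uniform afterwards. We allow a parameter $t$ in a compact metric space $\mathcal P$, which will be used to obtain eigenvalues exactly.

Fix the following data.

- Sets $\Sigma_1,\dots,\Sigma_n$, each a finite union of disjoint closed balls in $D$.
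- A set $\Sigma_0$ that is either empty or, if $n=1$, a closed ball in $D\setminus\Sigma_1$.
- Compact sets $Y_\ell\subset D\setminus(\Sigma_0\cup\Sigma_\ell)$ for $1\le\ell\le n$.
- An *admissible* width $\delta>0$. This means that for each $\ell\ge1$ the balls of $\Sigma_0\cup\Sigma_\ell$, with radii increased by $3\delta$, are disjoint and lie in $D\setminus Y_\ell$.

A *box family of size $h$* consists of finitely many disjoint closed boxes $S$ of diameter at most $h$. Each has a label $\ell\ge1$ with $S\subset Y_\ell$. Each also contains a concentric open box $S(t)$ whose side lengths are positive continuous functions of $t$.

Let $D_\ell(t)$ be the union of the boxes $S(t)$ with label $\ell$, and add $\Sigma_0^\delta$ to $D_1(t)$. Let $D_0(t)$ be the complement in $D$ of the closures of these sets. With $\mathcal O_\ell=D\setminus\Sigma_\ell$ for $0\le\ell\le n$, formula (3) defines an operator $T(t)$.

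**Lemma 6 (Uniform overlap).** *For every $\eta>0$ there is $h_0>0$ with the following property. Given a box family of size at most $h_0$, there are decompositions $\{D_\ell'(t)\}_{\ell=0}^n$ with uniform overlap $\delta$ whose operators $T'(t)$ are norm continuous in $t$ and satisfy*
$$
\|T'(t)-T(t)\|\le\eta .
$$
*If $d\ge3$ or $n=1$, all the sets $D'_\ell(t)$ are connected.*

**Proof.** Let $\epsilon<\delta/2$ and $h_0<\epsilon/2$. Discard the boxes that meet the boundary of some $\Sigma_k^\delta$. Their total volume is $O(h_0)$.

For $0\le\ell\le n$, let $U_\ell$ be obtained from $D$ by removing the remaining boxes and the closures of $\Sigma_0^\delta$ and $\Sigma_\ell^\delta$. The removed set is a finite union of disjoint compact convex subsets of $D$, so $U_\ell$ is connected. Choose disjoint finite sets $Z_\ell\subset U_\ell$ such that every point of $D\setminus(\Sigma_0^\delta\cup\Sigma_\ell^\delta)$ is at distance less than $\epsilon$ from $Z_\ell$.

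Suppose $d\ge3$ or $n=1$. For $\ell\ge1$, join by a polygonal tree $\Gamma_\ell$ the points of $Z_\ell$, the centers of the remaining boxes with label $\ell$, and the center of $\Sigma_0$ if there is one. We take the tree in $U_\ell\setminus Z_0$, except for one straight terminal segment leading to each of these centers. For $d\ge3$, general position makes the trees disjoint. In the remaining case $d=2$, $n\ge2$, put $\Gamma_\ell=Z_\ell$.

For $\ell\ge1$, obtain $D_\ell'(t)$ from $D_\ell(t)$ by removing the discarded boxes and adding a thin open polyhedral neighborhood of $\Gamma_\ell$, independent of $t$. Let $D'_0(t)$ be the complement in $D$ of their closures. When trees are used, these closures are disjoint thickened trees inside $D$, so all the sets $D'_\ell(t)$, including $D_0'(t)$, are connected.

If the neighborhoods are thin enough, then for each $\ell\ge0$ the set $D_\ell'(t)$ contains $Z_\ell$ and misses $\Sigma_\ell^\delta$. Hence $\mathcal O'_\ell=D\cap D'_\ell(t)^\delta$ satisfies
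$$
D\setminus\overline{\Sigma_\ell^\epsilon}\ \subset\ \mathcal O_\ell'\ \subset\ \mathcal O_\ell .\tag{4}
$$
Whether a point of $\overline{\Sigma_\ell^\epsilon}$ belongs to $\mathcal O'_\ell$ depends only on $D'_\ell(t)\cap\Sigma_\ell^{2\delta}$, which does not vary with $t$. So $\mathcal O'_\ell$ is independent of $t$, and $T'(t)$ is norm continuous by Lemma 4(2). Finally,
$$
T-T'=\sum_\ell J\Big[1_{D'_\ell}\nabla(\mathcal H_{\mathcal O'_\ell}-\mathcal H_{\mathcal O_\ell})+(1_{D'_\ell}-1_{D_\ell})\nabla\mathcal H_{\mathcal O_\ell}\Big].
$$
Apply Lemma 4 with $X=D\setminus\Sigma_\ell^\delta$. By (4) and part 3, the first terms are small when $\epsilon$ is small. By part 2, the second terms are small when $h_0$ is small and the neighborhoods are thin. ∎

## 5 The case of two subdomains

We start from a singular configuration in which part of the overlap is missing. Restoring the overlap moves the zero eigenvalue, but a small change of the partition elsewhere can move it back.

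**Theorem 7.** *Let $d\ge2$. There is a decomposition of $D$ into two connected subdomains, with uniform overlap, for which $T$ has a nontrivial null space. There is another such decomposition for which $a(Tu,u)<0$ for some $u\in H$.*

**Proof.** Take disjoint closed balls $\Sigma_0,\Sigma_1\subset D$, where the radius of $\Sigma_1$ will be fixed below. Put $\mathcal O_\ell=D\setminus\Sigma_\ell$, $P_\ell=P_{\mathcal O_\ell}$ and $\mathcal H_\ell=I-P_\ell$. Let $\psi\in H$ be a positive constant on $\Sigma_0$ and harmonic in $\mathcal O_0$, with $\|\psi\|_a=1$. Put $\Psi u=a(u,\psi)\psi$. For a measurable set $W\subset\mathcal O_0$, write $V=\Sigma_0\cup W$ and
$$
T_W=J\big(1_{D\setminus V}\nabla P_0+1_V\nabla P_1\big).
$$

*Step 1: reduction to a scalar equation.* The operator $S_W=I-J1_{D\setminus V}\nabla\mathcal H_0+\Psi$ has norm at most $3$ and is the identity on $H_0^1(\mathcal O_0)$. A function $v$ orthogonal to $H^1_0(\mathcal O_0)$ is the extension of least energy of $v|_{\Sigma_0}$. Poincaré's inequality on $\Sigma_0$ therefore bounds its distance to $\mathbb R\psi$ by $C\|\nabla v\|_{L^2(\Sigma_0)}$. For such $v$,
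$$
a(S_Wv,v)=\int_V|\nabla v|^2+a(v,\psi)^2\ge c_0\|v\|_a^2 .
$$
Thus $S_W$ is block triangular with invertible diagonal blocks, and $\|S_W^{-1}\|\le C_0$ with $C_0$ independent of $W$ and $\Sigma_1$.

Since $d\ge2$, removing a point from $D$ does not change $H_0^1(D)$. By Lemma 4(3) we can fix $\Sigma_1$ so small that $\|1_{\Sigma_0}\nabla\mathcal H_1\|\le1/(4C_0)$. As $T_W+\Psi=S_W-J1_V\nabla\mathcal H_1$, we get
$$
\|(T_W+\Psi)^{-1}\|\le2C_0\qquad\text{whenever }\ \|1_W\nabla\mathcal H_1\|\le1/(4C_0).\tag{5}
$$

For any operator $B$ with $B+\Psi$ invertible, put $u=(B+\Psi)^{-1}\psi$ and $f(B)=1-a(u,\psi)$. Then $u\neq0$ and
$$
Bu=f(B)\,\psi,\qquad a(Bu,u)=f(B)\big(1-f(B)\big).\tag{6}
$$
It suffices to find a continuous family of decompositions along which $f$ changes sign.

Write $u_W=(T_W+\Psi)^{-1}\psi$. Since $\nabla\psi=0$ on $\Sigma_0$ and $a(P_0u_W,\psi)=0$,
$$
f(T_W)=a(T_Wu_W,\psi)=\int_Wg_W,\qquad g_W=\nabla(P_1-P_0)u_W\cdot\nabla\psi .\tag{7}
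$$

*Step 2: $g_\emptyset$ takes both signs.* Let $\phi\in H^1_0(\mathcal O_1)$ equal $1$ on $\Sigma_0$ and be harmonic in $\mathcal O_0\cap\mathcal O_1$. Let $\chi$ be smooth, equal to $1$ near $\Sigma_0$ and to $0$ near $\Sigma_1$. Define $u_*\in H$ by $a(u_*,v)=a(\phi,\chi v)$.

The space $H^1_0(\mathcal O_0\cap\mathcal O_1)$ contains $\chi v$ for $v\in H^1_0(\mathcal O_0)$, and $(1-\chi)v$ for $v\in H^1_0(\mathcal O_1)$. Hence $P_0u_*=0$ and $P_1u_*=\phi$, which gives $T_\emptyset u_*=0$. By (5), $u_\emptyset$ is a nonzero multiple of $u_*$. So $g_\emptyset$ is a nonzero multiple of $\nabla\phi\cdot\nabla\psi$.

On $\partial\Sigma_1$ the latter product equals $\partial_n\phi\,\partial_n\psi$, where $n$ points out of $\Sigma_1$. Hopf's lemma gives $\partial_n\phi>0$. The function $\partial_n\psi$ has mean zero on $\partial\Sigma_1$. It does not vanish identically, because $\psi$ is analytic and nonconstant in the connected set $\mathcal O_0$. Thus there are closed boxes $Y_\pm\subset\mathcal O_0\cap\mathcal O_1$ and $g_0>0$ such that $\pm g_\emptyset\ge2g_0$ on $Y_\pm$.

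*Step 3: the change of sign.* Put $Y_1=Y_+\cup Y_-$, fix an admissible width $\delta_0$, and consider sets $W\subset Y_1\cup(\Sigma_0^{\delta_0}\setminus\Sigma_0)$. By Lemma 4(2), the bound (5) holds when $|W|$ is small, and
$$
\|u_W-u_\emptyset\|_a\le2C_0\|\nabla(P_1-P_0)u_\emptyset\|_{L^2(W)}\to0\quad\text{as }|W|\to0 .
$$
The functions $(P_1-P_0)u$ are harmonic in $\mathcal O_0\cap\mathcal O_1$, so $g_W\to g_\emptyset$ uniformly on $Y_1$. We now make three choices.

- Choose $0<m<\frac12\min|Y_\pm|$ such that $|W|\le2m$ implies (5) and $\pm g_W\ge g_0$ on $Y_\pm$.
- Choose $0<m'<m/2$ such that $4C_0\|\nabla\psi\|_{L^2(X)}\le g_0m/2$ whenever $|X|\le2m'$. Then $|\int_Xg_W|\le g_0m/2$ for these sets $X$.
- Choose $\delta\le\delta_0$ with $|\Sigma_0^\delta\setminus\Sigma_0|\le m'$.

There are box families of arbitrarily small size, with $t\in[0,1]$, whose boxes $S(t)$ have total volume $(1-t)m+tm'$ in $Y_+$ and $(1-t)m'+tm$ in $Y_-$. For each of them $T(t)=T_W$ with $|W|\le2m$, and (7) gives
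$$
f(T(0))\ge g_0m/2,\qquad f(T(1))\le-g_0m/2 .
$$
By (5), a perturbation of norm $\eta\le1/(4C_0)$ leaves $f$ defined and changes it by at most $8C_0^2\eta$. Apply Lemma 6 with $\eta$ small. Then $f(T'(t))$ is continuous, positive at $t=0$ and negative at $t=1$. By (6), a zero of this function gives the first assertion, and $t=1$ gives the second. ∎

**Remark 8.** If uniform overlap is not required, Lemma 6 is not needed, and $D_1$ can be the union of a ball and two boxes.

The operators $F_\epsilon E^{T,b}=(1-\epsilon)T+\epsilon\sum_\ell P_\ell$ of [7, Section 7] are within $O(\epsilon)$ of $T$. So for each small $\epsilon$ they also become singular at some value of $t$.

## 6 Local problems on perforated subdomains

In this section $\Omega$ is either $D$ or the complement in $D$ of a closed ball contained in $D$, and $Y\subset\Omega$ is a closed box. We write $e_1$ for the first coordinate vector. For $\Lambda\ge1$ put
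$$
\omega(\Lambda)=\Lambda^2\quad\text{if }d\ge3,\qquad\omega(\Lambda)=\Lambda^2\log(2\Lambda)\quad\text{if }d=2 .
$$

### 6.1 The effect of small holes

Near a small hole in $\Omega$, the local solution has a large gradient proportional to the *value* of $P_\Omega u$. We use many subdomains, so that every point of $Y$ lies beside a hole of its own subdomain.

**Lemma 9 (Small holes).** *Let $e=\pm e_1$ and $\eta>0$. There is a constant $C$ such that for every $\Lambda\ge1$ there are at most $C\omega(\Lambda)$ pairs $(Y_k,\mathcal O_k)$ with the following properties. The sets $Y_k$ are finite unions of closed boxes and tile $Y$. Each $\mathcal O_k$ is obtained from $\Omega$ by removing finitely many disjoint closed balls contained in $\Omega\setminus Y_k$. For all $u\in H$,*
$$
\sum_k\int_{Y_k}\big|\nabla\mathcal H_{\mathcal O_k}u-\nabla\mathcal H_\Omega u-\Lambda(P_\Omega u)\,e\big|^2\le\eta^2\Lambda^2\|u\|_a^2 .\tag{8}
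$$

**Proof.** Let $M$ be a large number, to be fixed at the end. Constants depend only on $D$, $\Omega$ and $Y$, except that $C_M$ may also depend on $M$.

*Step 1: the scales.* Put $L_0=\min\{1,\operatorname{dist}(Y,\partial\Omega)\}$ and
$$
L=L_0\Lambda^{2/d-1}\quad(d\ge3),\qquad L=L_0\Big(\frac{\log M}{\log(M\Lambda)}\Big)^{1/2}\quad(d=2).
$$
Then $L_0/\Lambda\le L\le L_0$, and $L\ge L_0\Lambda^{-1/2}$ if $d=2$. Choose $s\in(0,L/(16M))$ such that
$$
\gamma\,(Ms)^{1-d}=\Lambda,\qquad\text{where }\ \gamma=\Big(\int_s^{L/2}\rho^{1-d}\,d\rho\Big)^{-1}.\tag{9}
$$
This is possible for large $M$. Indeed, the left side tends to infinity as $s\to0$, and at $s=L/(16M)$ it is at most $C/(L\log M)<\Lambda$.

If $d\ge3$, then $\gamma\asymp s^{d-2}$ and $s\asymp M^{1-d}/\Lambda$. If $d=2$, then $s=\gamma/(M\Lambda)$, and $\beta=1/\gamma\ge1$ solves $\beta-\log\beta=\log(LM\Lambda/2)$. Hence $1/\gamma\asymp\log(M\Lambda)$. In both cases
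$$
Ms+\gamma L^{-d}\le\frac C{\log M},\qquad(L/s)^d\le C_M\,\omega(\Lambda).\tag{10}
$$

*Step 2: the subdomains.* Take a grid of closed cubes $Q_i$ of diameter $s$, indexed by $i\in\mathbb Z^d$, and keep those whose interior meets $Y$. Let $c_i$ be the center of $Q_i$. Put $x_i=c_i+Ms\,e$, and let $B_i(\rho)$ be the open ball with center $x_i$ and radius $\rho$.

Divide the indices into congruence classes $k$ modulo $\lceil\sqrt d\,L/s\rceil$, and set
$$
Y_k=Y\cap\bigcup_{i\in k}Q_i,\qquad\mathcal O_k=\Omega\setminus\bigcup_{i\in k}\overline{B_i(s)} .
$$
By (10) there are at most $C_M\omega(\Lambda)$ classes. Within a class, the balls $B_i(L/2)$ are disjoint and lie in $\Omega$.

Let $\|u\|_a=1$ and $p=P_\Omega u$, and let $p_i$ be the mean of $p$ over $B_i(2s)$. The balls $B_i(2s)$, taken over all classes, have bounded overlap. Therefore
$$
\sum_is^dp_i^2\le C,\qquad\sum_i\|\nabla p\|^2_{L^2(B_i(2s))}\le C.\tag{11}
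$$
Let $\psi_i$ equal $1$ on $B_i(s)$, vanish outside $B_i(L/2)$, and be harmonic in between. Let $\chi_i$ be a cut-off function supported in $B_i(2s)$, equal to $1$ on $B_i(s)$, with $|\nabla\chi_i|\le C/s$. Put
$$
w_k=\sum_{i\in k}p_i\psi_i,\qquad z_k=\sum_{i\in k}\chi_i(p-p_i),\qquad y_k=P_{\mathcal O_k}w_k .
$$
Since $p-w_k-z_k\in H_0^1(\mathcal O_k)$, we have
$$
\mathcal H_{\mathcal O_k}u-\mathcal H_\Omega u=\mathcal H_{\mathcal O_k}p=w_k+\mathcal H_{\mathcal O_k}z_k-y_k .\tag{12}
$$
We estimate these three terms. In sums over $i$, the letter $k$ denotes the class of $i$.

*Step 3: the main term.* On $Q_i$ we have $\nabla w_k=p_i\nabla\psi_i$, and (9) gives
$$
\nabla\psi_i(x)=\gamma\,\frac{x_i-x}{|x_i-x|^d}=\Lambda\big(e+O(1/M)\big).
$$
Translation by $Ms\,e$ changes $p$ by at most $Ms$ in $L^2$, and it carries $Q_i$ into $B_i(2s)$. By Poincaré's inequality and (11), $\sum_i\int_{Q_i}|p-p_i|^2\le C(Ms)^2$. Hence
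$$
\sum_i\int_{Q_i}|\nabla w_k-\Lambda p\,e|^2\le C\Lambda^2\big(M^{-2}+(Ms)^2\big).\tag{13}
$$

*Step 4: the oscillation of $p$ on the holes.* Poincaré's inequality and (11) also give $\sum_k\|z_k\|_a^2\le C$. The function $\mathcal H_{\mathcal O_k}z_k$ is harmonic in the balls of radius $Ms/2$ about the points $c_i$, $i\in k$, and these balls are disjoint. The mean value inequality gives
$$
\sum_i\int_{Q_i}|\nabla\mathcal H_{\mathcal O_k}z_k|^2\le CM^{-d}\sum_k\|z_k\|_a^2\le CM^{-d}.\tag{14}
$$

*Step 5: the interaction between holes.* For $v\in H^1_0(\mathcal O_k)$, let $\bar v_i$ be its mean over $\partial B_i(L/2)$. Green's formula gives $|a(\psi_i,v)|\le C\gamma|\bar v_i|$. The scaled trace inequality and Friedrichs' inequality give $\sum_{i\in k}\bar v_i^2\le CL^{-d}\|v\|_a^2$. Therefore
$$
\|y_k\|_a^2\le C\gamma^2L^{-d}\sum_{i\in k}p_i^2 .\tag{15}
$$

The function $y_k$ is harmonic in $B_i(L/2)\setminus\overline{B_i(s)}$ and vanishes on the inner sphere. Let $m_i$ be the maximum of $|y_k|$ on $\partial B_i(L/4)$, so that
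$$
m_i^2\le CL^{-d}\|y_k\|^2_{L^2(B_i(L/2))}.
$$
Let $\tilde y$ be harmonic in $B_i(L/4)$ and equal to $y_k$ on its boundary. Then $|\tilde y|\le m_i$, and $|\nabla\tilde y|\le Cm_i/L$ on $B_i(L/8)\supset Q_i$. Define $\tilde\psi$ like $\psi_i$, but with outer radius $L/4$. Then $|\nabla\tilde\psi|\le C\Lambda$ on $Q_i$.

The function $y_k-\tilde y+\tilde y(x_i)\tilde\psi$ is harmonic in $B_i(L/4)\setminus\overline{B_i(s)}$. It vanishes on the outer sphere and is bounded by $Cm_is/L$ on the inner one. The maximum principle and the interior gradient estimate now give
$$
|\nabla y_k|\le Cm_i(L^{-1}+\Lambda)\le Cm_i\Lambda\qquad\text{on }Q_i .
$$
Together with (11) and (15), this yields
$$
\sum_i\int_{Q_i}|\nabla y_k|^2\le C\Lambda^2s^dL^{-d}\sum_k\|y_k\|_a^2\le C\Lambda^2(\gamma L^{-d})^2.\tag{16}
$$

By (10), (12), (13), (14) and (16), the left side of (8) is at most $C\Lambda^2/(\log M)^2$. We fix $M$ large, independently of $\Lambda$. ∎

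### 6.2 A dense set of compact operators

Lemma 9 leads to the operators
$$
A_{\Omega,Y}\,u=J\big(1_Y(P_\Omega u)\,e_1\big),
$$
which are compact by Rellich's theorem. We show that their linear combinations approximate every compact operator. Call a ball *rational* if its center and radius are rational.

**Lemma 10.** *Let $x\in D$ and $w\in H$ with $w\ne0$. There is a closed rational ball $B\subset D\setminus\{x\}$ such that $(\mathcal H_{D\setminus B}w)(x)\ne0$.*

**Proof.** Let $y\ne x$ be a Lebesgue point of $w$ and of $|\nabla w|$ with $w(y)\ne0$. Take closed rational balls $B_j$ of radius $\rho_j\to0$ containing $y$. By the scaled trace inequality in $W^{1,1}$, the mean of $|w-w(y)|$ over $\partial B_j$ tends to zero.

For large $j$ we have $(\mathcal H_{D\setminus B_j}w)(x)=\int_{\partial B_j}k_jw$. Here $k_j>0$ is the normal derivative of the Green function of the connected set $D\setminus B_j$ with pole $x$. By Harnack's inequality, this Green function is comparable to a constant on the sphere of radius $2\rho_j$ concentric with $B_j$, uniformly in $j$. Comparison with radial harmonic functions gives $\max k_j\le C\min k_j$. Hence $\int k_jw\big/\int k_j\to w(y)\ne0$. ∎

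**Lemma 11.** *The linear span of the operators $A_{\Omega,Y}$ is norm dense in the space of compact operators on $H$.*

**Proof.** Otherwise a nonzero continuous functional annihilates the span. The dual of the compact operators is the trace class. So the functional has the form $A\mapsto\sum_j\mu_j\,a(Au_j,v_j)$, with orthonormal systems $\{u_j\}$, $\{v_j\}$ and summable $\mu_j>0$. Since $Y$ is arbitrary,
$$
\sum_j\mu_j\,(P_\Omega u_j)\,\partial_1v_j=0\qquad\text{a.e. in }\Omega,\tag{17}
$$
where the series converges absolutely in $L^1$.

For almost every $x$ we have $\sum_j\mu_j|\partial_1v_j(x)|<\infty$, so we may define
$$
w_x=\sum_j\mu_j\,\partial_1v_j(x)\,u_j\in H .
$$
Subtract (17) for $\Omega=D\setminus B$ from (17) for $\Omega=D$. There are countably many rational balls, and $w\mapsto(\mathcal H_\Omega w)(x)$ is continuous for $x\in\Omega$. Thus, for almost every $x$, we have $(\mathcal H_{D\setminus B}w_x)(x)=0$ for all closed rational balls $B\subset D\setminus\{x\}$.

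By Lemma 10, $w_x=0$. Orthonormality of $\{u_j\}$ gives $\partial_1v_j=0$ almost everywhere. Since $v_j\in H^1_0(D)$, this forces $v_j=0$, a contradiction. ∎

## 7 Prescribing the operator and its eigenvalues

It remains to form linear combinations of the operators $A_{\Omega,Y}$ within a single decomposition. All the vector fields involved are parallel to $e_1$, so we can do this with thin layers parallel to $e_1$.

**Theorem 12.** *Let $d\ge2$ and $\eta>0$. Let $A(t)$ be a norm continuous family of compact operators on $H$, with $t$ in a compact metric space $\mathcal P$. There is a constant $C$ with the following property. For every $\lambda\ge1$ there is a family of decompositions with uniform overlap and $N_S\le C\omega(\lambda)$ whose operators $T(t)$ are norm continuous in $t$ and satisfy*
$$
\|I-T(t)-\lambda A(t)\|\le\eta\lambda\qquad\text{for all }t\in\mathcal P .
$$
*If $d\ge3$, all the subdomains are connected.*

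**Proof.** It is enough to obtain the bound $6\eta\lambda$.

*Step 1: choices independent of $\lambda$.* By Lemma 11 and a partition of unity on $\mathcal P$, there are pairs $(\Omega_j,Y_j)$, signs $\sigma_j$ and continuous functions $\alpha_j$, for $1\le j\le m$, such that
$$
\Big\|A(t)-\sum_j\sigma_j\alpha_j(t)A_{\Omega_j,Y_j}\Big\|\le\eta .\tag{18}
$$
By listing each pair with both signs we may assume $\alpha_j>0$.

Choose $\Lambda_0\ge1$ so large that $\theta_j=\alpha_j/\Lambda_0\le1/(2m)$ and, using Lemma 4(2),
$$
\|1_W\nabla\mathcal H_{\Omega_j}\|\le\eta/m\qquad\text{whenever }W\subset Y_j,\ \ |W|\le2|Y_j|\max\theta_j .\tag{19}
$$

*Step 2: the overlapping subdomains.* Apply Lemma 9 to each $(\Omega_j,Y_j)$, with $e=\sigma_je_1$, $\Lambda=\lambda\Lambda_0$ and tolerance $\eta/(m\Lambda_0)$. This gives at most $C\omega(\lambda)$ pairs $(Y_{jk},\mathcal O_{jk})$ in total. They are fixed from now on.

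*Step 3: the layers.* For small $h>0$ define the disjoint sets
$$
W_j(t)=\big\{x\in Y_j:\ \operatorname{dist}\big(x_2,\,h(\mathbb Z+j/m)\big)<h\theta_j(t)/2\big\}.
$$
Assign $W_j(t)\cap Y_{jk}$ to $\mathcal O_{jk}$. Assign the rest of $D$ to $\mathcal O_0=D$, which contributes nothing to (3). Call the resulting operator $T_h(t)$. For small $h$, (8) and (19) give
$$
\Big\|I-T_h(t)-\lambda\Lambda_0\sum_j\sigma_jJ\,1_{W_j(t)}\,e_1P_{\Omega_j}\Big\|\le2\eta\lambda .\tag{20}
$$

We can write $1_{W_j(t)}=1_{Y_j}\big(\theta_j(t)+\Phi'(x_2)\big)$, where $\Phi$ is periodic, $|\Phi'|\le1$ and $|\Phi|\le h$. For $g\in C_c^\infty(D)$ and $v\in H$, two integrations by parts give
$$
\int_D\Phi'(x_2)\,g\,\partial_1v=\int_D\Phi(x_2)\,\partial_2(v\,\partial_1g).
$$
Hence $\|J(\Phi'g\,e_1)\|_a\le C_gh$. The maps $g\mapsto J(\Phi'g\,e_1)$ have norm at most $1$ from $L^2(D)$ to $H$. They therefore tend to zero as $h\to0$, uniformly in $t$ and uniformly for $g$ in a compact subset of $L^2(D)$.

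The set $\{1_{Y_j}P_{\Omega_j}u:\|u\|_a\le1\}$ is precompact in $L^2(D)$. Consequently $\Lambda_0J1_{W_j(t)}e_1P_{\Omega_j}\to\alpha_j(t)A_{\Omega_j,Y_j}$ in norm, uniformly in $t$. With (18) and (20) we obtain, for small $h$,
$$
\|I-T_h(t)-\lambda A(t)\|\le4\eta\lambda .
$$

*Step 4: uniform overlap.* For each $j$, cut the layers $\operatorname{dist}(x_2,h(\mathbb Z+j/m))\le h/(4m)$, in all directions other than $x_2$, into closed boxes of side $h-h^2$ separated by gaps $h^2$. Keep the boxes $S$ contained in some $Y_{jk}$, give them the label $(j,k)$, and let $S(t)$ be the interior of $S\cap W_j(t)$.

This is a box family of size $\sqrt d\,h$, with $\Sigma_0=\emptyset$ and $\Sigma_{jk}=D\setminus\mathcal O_{jk}$. Its subdomains differ from those of Step 3 by sets whose volume tends to zero with $h$, uniformly in $t$. By Lemma 4(2), its operator is within $\eta$ of $T_h(t)$ for small $h$. Fix an admissible $\delta$, which does not depend on $h$. Lemma 6 then applies for small $h$ and adds an error of at most $\eta$. ∎

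Taking $\lambda=1$ and recalling Lemma 4(1), we obtain the description of the closure.

**Corollary 13.** *For $d\ge2$, the norm closure of the set of operators $FE^{T,b}$ of decompositions with uniform overlap is $\{I-A:\ A\text{ compact on }H\}$. For $d\ge3$, decompositions with connected subdomains suffice.*

The parameter $t$ allows us to obtain eigenvalues exactly.

**Corollary 14 (Eigenvalues).** *Let $d\ge2$, and consider decompositions with uniform overlap, with connected subdomains if $d\ge3$.*

1. *Every finite subset of $\mathbb C\setminus\{1\}$ consists of eigenvalues of $T$ for some such decomposition.*
2. *For $|1-z|\ge1$, let $N(z)$ be the least number of subdomains of such a decomposition for which $z$ is an eigenvalue of $T$. With a constant $C$ depending only on $D$,*
$$
\big(|z|+|1-z|\big)^2\le N(z)\le C\,\omega(|1-z|).
$$
*The same bounds hold for the least multiplicity $\nu$.*

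**Proof.** Identify real monic polynomials of degree $r$ with points of $\mathbb R^r$. Let $\mathcal Q$ be a compact set of such polynomials with nonzero constant term. Let $\mathcal P$ be its closed $\rho$-neighborhood, with $\rho$ so small that the constant terms stay nonzero. For $t\in\mathcal P$, let $A(t)$ act as the companion matrix of $t$ on a fixed $r$-dimensional subspace of $H$, and as zero on its orthogonal complement.

The nonzero eigenvalues of all the $A(t)$ lie in a compact subset of an annulus $0<\rho_1<|\zeta|<\rho_2$. The resolvents are uniformly bounded on the boundary of this annulus. By the Riesz projection formula, for small $\eta$ every real operator $B$ with $\|B-A(t)\|\le\eta$ has exactly $r$ eigenvalues in the annulus, counted with multiplicity. The monic polynomial $\pi(B)$ with these roots is real, depends continuously on $B$, and is within $\rho$ of $t$.

Apply Theorem 12 with this $\eta$, and put $B(t)=(I-T(t))/\lambda$. For $q\in\mathcal Q$, the continuous map
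$$
t\mapsto q+t-\pi(B(t))
$$
sends the closed ball of radius $\rho$ about $q$ into itself. By Brouwer's theorem, $\pi(B(t))=q$ for some $t$. Then $1-\lambda\zeta$ is an eigenvalue of $T(t)$ for every root $\zeta$ of $q$, and $N_S\le C\omega(\lambda)$ with $C$ independent of $q$ and $\lambda$.

For part 1, take $\lambda=1$ and the polynomial whose roots are the numbers $1-z$ and their conjugates. For the upper bound in part 2, take $\mathcal Q=\{\zeta^2+\beta\zeta+1:|\beta|\le2\}$ and $\lambda=|1-z|$. The lower bound follows from Corollary 3 and $\nu\le N_S$. ∎

**Corollary 15 (GMRES).** *Let $d\ge2$, $g\in H$ with $\|g\|_a=1$, $1\ge\rho_1\ge\dots\ge\rho_r>0$ and $\eta>0$. There is a decomposition with uniform overlap, with connected subdomains if $d\ge3$, for which $T$ is invertible and the following holds. GMRES for $Tu=g$, in the inner product $a$ and started from zero, has $k$-th residual norm within $\eta$ of $\rho_k$ for $1\le k\le r$.*

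**Proof.** By [8] there are a real invertible matrix of order $r+1$ and a unit vector for which the GMRES residual norms are $\rho_1,\dots,\rho_r$. Embed $\mathbb R^{r+1}$ isometrically in $H$ so that this vector becomes $g$, and extend the matrix by the identity to an operator $B$.

The $k$-th residual norm for $T$ is the distance from $g$ to the span of $Tg,\dots,T^kg$. It is continuous at $T=B$, because $Bg,\dots,B^rg$ are linearly independent. Since $I-B$ is compact, Corollary 13 applies. ∎

**Remark 16.** The order $\sqrt\nu$ requires irregular local problems. Let $1<q<2$, and suppose that for every $\ell$ and every complex field $g\in L^2$, the solution $w\in H^1_0(\mathcal O_\ell)$ of $\Delta w=\operatorname{div}g$ satisfies $\|\nabla w\|_{L^q}\le C_q\|g\|_{L^q}$. The adjoint of $T$ is $T^*v=\sum_\ell w_\ell$, where $w_\ell$ corresponds to $g=1_{D_\ell}\nabla v$. Hölder's inequality gives
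$$
\|\nabla T^*v\|_{L^q}\le C_q\,\nu^{1-1/q}\|\nabla v\|_{L^q}.
$$
Every eigenvalue $z\ne1$ of $T$ is also one of $T^*$, so $|z|\le C_q\nu^{1-1/q}$.

We have not determined whether $T$ can be singular for a shape regular partition with uniform overlap, or whether the logarithm in $\omega$ is necessary when $d=2$.

## References

[1] X.-C. Cai, M. Dryja and M. Sarkis. Restricted additive Schwarz preconditioners with harmonic overlap for symmetric positive definite linear systems. *SIAM J. Numer. Anal.* 41, 2003.

[2] X.-C. Cai and M. Sarkis. A restricted additive Schwarz preconditioner for general sparse linear systems. *SIAM J. Sci. Comput.* 21, 1999.

[3] M. Camar-Eddine and P. Seppecher. Determination of the closure of the set of elasticity functionals. *Arch. Ration. Mech. Anal.* 170, 2003.

[4] D. Cioranescu and F. Murat. A strange term coming from nowhere. In *Topics in the Mathematical Modelling of Composite Materials*. Birkhäuser, 1997.

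[5] E. Efstathiou and M. J. Gander. Why restricted additive Schwarz converges faster than additive Schwarz. *BIT* 43, 2003.

[6] A. Frommer and D. B. Szyld. An algebraic convergence theory for restricted additive Schwarz methods using weighted max norms. *SIAM J. Numer. Anal.* 39, 2001.

[7] J. Galvis. On condition numbers of symmetric and nonsymmetric domain decomposition methods. arXiv:1905.12800.

[8] A. Greenbaum, V. Pták and Z. Strakoš. Any nonincreasing convergence curve is possible for GMRES. *SIAM J. Matrix Anal. Appl.* 17, 1996.

[9] O. A. Krzysik, B. S. Southworth and H. Al Daas. Two-level convergence of algebraic multigrid with overlapping smoothers and spectral coarse grids. arXiv:2606.18404.

[10] G. W. Milton. *The Theory of Composites*. Cambridge University Press, 2002.

[11] M. Sarkis and M. Dryja. Convergence bounds for one-dimensional ASH and RAS. In *Domain Decomposition Methods in Science and Engineering XXVII*. Springer, 2024.

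[12] V. Simoncini and D. B. Szyld. On the field of values of oblique projections. *Linear Algebra Appl.* 433, 2010.

[13] A. Toselli and O. Widlund. *Domain Decomposition Methods: Algorithms and Theory*. Springer, 2005.
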